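# Minimax Class-Prior Estimation from Pairwise Similarity and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from *similar (S)* pairs and *unlabeled (U)* points once the class-prior is available. We determine, up to constant factors, how much SU data is needed to estimate that prior. The estimator originally proposed for this task is inconsistent, and a consistent one must use the dependence between the two members of a pair. For fixed small accuracy and class separation, the sample complexity is $\Theta(k^{4/5})$ on $k$ symbols and $\Theta(k^{2/3})$ with $k$ linear features, although the pairs alone need $\Omega(k)$ samples to reveal any dependence. The minimax error also drops abruptly, from order $k^{-1/4}$ with $k$ samples to order $k^{-1/2}$ with a constant factor more. Our bounds track both sample sizes, the dimension and the separation, with no logarithmic factors.

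## 1 Introduction

People who will not disclose a label may still say that they share it with someone else. *SU classification* (Bao et al., 2018) turns such same-class pairs, together with unlabeled points, into an unbiased estimator of the classification risk. The estimator and its parametric error bound both assume a known class-prior $\pi_+$. For an unknown prior, Bao et al. propose mixture proportion estimation, without an error analysis. In a survey on a sensitive matter the prior is also of direct interest, since it is the prevalence of the sensitive attribute.

Other work on pairwise supervision obtains the prior from extra information, such as the number of dissimilar pairs (Shimada et al., 2021) or similarity confidences (Cao et al., 2021). SU data contain neither.

A second line of research studies mixtures observed through conditionally independent views. It provides (i) identifiability theory, under which pairs alone do not in general determine a two-component mixture (Hall & Zhou, 2003; Vandermeulen & Scott, 2019), (ii) consistent estimators in identifiable settings (Ritchie et al., 2020; Hirose et al., 2026), and (iii) sample complexities for low-rank pair distributions on $k$ symbols (Huang et al., 2018; Jain & Orlitsky, 2020). In (iii), $\Theta(k)$ pairs suffice to learn the distribution and are necessary even to detect that a pair is dependent. To our knowledge, neither a minimax lower bound nor a sublinear-sample estimator has been given for the prior in the SU setting.

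This paper establishes how accurately the prior can be estimated from SU data. We make three contributions.

1. We show that the original estimator is inconsistent, and replace it with a ratio of two moments (Section 2).
2. We prove a lower bound for all estimators, and show that the ratio estimator attains it (Section 3). The lower bound is our main result.
3. We derive the optimal trade-off between S and U data, and the rates for smooth densities (Section 4).

Table 1 shows the simplest case.

**Table 1.** Orders of the minimax error with $n$ pairs and $n$ unlabeled points, for a fixed small class separation. $C$ is a large constant.

| Model | $n\le k$ | $n\ge Ck$ | $n$ needed for a small constant error |
|---|---|---|---|
| $k$ symbols | $\min\{1,\ k/n^{5/4}\}$ | $n^{-1/2}$ | $k^{4/5}$ |
| $k$ linear features | $\min\{1,\ \sqrt k/n^{3/4}\}$ | $n^{-1/2}$ | $k^{2/3}$ |

## 2 Class-Prior Estimation from SU Data

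This section expresses the class-prior through observable moments and builds an estimator from them.

### 2.1 Preliminaries

Let $p_+$ and $p_-$ be the class-conditional densities with respect to a common measure, and let $\pi_+$ and $\pi_-$ be the class-priors. Put $\pi_{\rm S}=\pi_+^2+\pi_-^2$. As in Bao et al. (2018), we independently observe $n_{\rm S}\ge1$ pairs from $p_{\rm S}$ and $n_{\rm U}\ge1$ points from $p$, where
$$
p_{\rm S}=\frac{\pi_+^2\,p_+\otimes p_++\pi_-^2\,p_-\otimes p_-}{\pi_{\rm S}},\qquad p=\pi_+p_++\pi_-p_- .
$$
Exchanging the classes does not change the data, so we call the larger class positive. We assume $\pi_+\in[0.5,0.9]$. Any other upper limit in $(0.9,1)$ changes only the constants.

If $p_+=p_-$, the data say nothing about the prior. We therefore require a separation $\rho\in(0,1]$, in one of two models of size $k\ge2$.

**Finite Model:** The example space has $k$ elements, and $\|p_+-p_-\|_1\ge\rho$.

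**Linear Model:** Examples are feature vectors in $\mathbb R^k$, with $\mathbb E_{p_\pm}[XX^\top]\preceq I$ and $\|\mathbb E_{p_+}X-\mathbb E_{p_-}X\|_2\ge\rho$.

Neither model assumes irreducibility or the existence of anchor points.

**Definition 1.** The *minimax error* $\mathcal E$ is the infimum of all $\epsilon$ for which some estimator $\widehat\pi$, possibly randomized, satisfies $\Pr(|\widehat\pi-\pi_+|\le\epsilon)\ge3/4$ on every instance of the model.

We write $\mu[g]=\int g\,d\mu$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout,
$$
m=\min\{n_{\rm S},n_{\rm U}\},\qquad M=\max\{n_{\rm S},n_{\rm U}\},\qquad
N=\begin{cases}\min\{k,M\}&\text{(finite model)},\\ k&\text{(linear model)}.\end{cases}
$$

### 2.2 Prior Expression with SU Data

Let $q$ be the marginal of one member of a similar pair, and define
$$
\Delta=2\pi_+-1,\qquad q=\frac{\pi_+^2p_++\pi_-^2p_-}{\pi_{\rm S}},\qquad v=\frac{\pi_+\pi_-}{\pi_{\rm S}}(p_+-p_-).
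$$

**Lemma 1.** *We have*
$$
p_{\rm S}=q\otimes q+v\otimes v,\qquad p=q-\Delta v. \tag{1}
$$
*For a fixed prior, the linear map $(p_+,p_-)\mapsto(q,v)$ has the inverse*
$$
p_+=q+\frac{\pi_-}{\pi_+}v,\qquad p_-=q-\frac{\pi_+}{\pi_-}v. \tag{2}
$$

See Appendix A for the proof. The first identity is the familiar rank-one covariance of a two-component mixture (cf. Hall & Zhou, 2003). It shows that the members of a pair are independent only when $p_+=p_-$. Lemma 1 of Bao et al. (2018) is therefore valid only as a statement about marginals.

Call a function $g$ a *witness* if $v[g]\ne0$. For any square-integrable witness, Eq. (1) gives
$$
2\pi_+-1=\frac{|q[g]-p[g]|}{\sqrt{\operatorname{Cov}_{p_{\rm S}}(g(X),g(X'))}}. \tag{3}
$$

### 2.3 Bias of Mixture Proportion Estimation

Algorithm 1 of Bao et al. (2018) estimates the proportion $\kappa$ of $q$ in $p$ and returns $(1+\sqrt{2\kappa-1})/2$. The output is correct if $\kappa=\pi_{\rm S}$. Mixture proportion estimation, however, targets the maximal proportion $\kappa^*=\sup\{\kappa:p\ge\kappa q\}$ (Scott, 2015). This is known to be too large when irreducibility fails (Yao et al., 2022), and for SU data it always fails.

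**Lemma 2.** *For all $p_+,p_-$ and $\pi_+\in[1/2,1)$, we have $\kappa^*\ge\pi_{\rm S}/\pi_+>\pi_{\rm S}$ and $(1+\sqrt{2\kappa^*-1})/2>0.905$.*

See Appendix A for the proof. With an exact subroutine, the algorithm as printed thus returns more than $0.905$ whatever the true prior is. No other function of $p$ and $q$ can repair this, since Appendix C.2 exhibits instances with the same marginals and different priors.

### 2.4 Implementation

We estimate the two moments in Eq. (3) as follows. Let $\widehat D(g)$ be the average of $g$ over the first members of the pairs, minus its average over the unlabeled points. Group the pairs into disjoint couples $(X,X'),(Y,Y')$, and let $\widehat C(g)$ be the average of
$$
\tfrac12\,(g(X)-g(Y))\,(g(X')-g(Y')). \tag{4}
$$

> **Algorithm 1** (Ratio estimator)
>
> 1. Split each dataset into three equal parts, discarding remainders.
> 2. From the first two parts, compute a function $g$ and a floor $\lambda\ge0$.
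> 3. On the third part, compute $\widehat\Delta=\min\big\{1,\ |\widehat D(g)|\big/\sqrt{\max\{\widehat C(g),\lambda\}}\big\}$.
> 4. Return $\widehat\pi=(1+\widehat\Delta)/2$, or $1/2$ if some quantity is undefined.

Step 2 has two versions.

**Marginal Witness:** In the linear model, let $\psi(x)=x$. In the finite model, take $N'=\min\{k,\lfloor M/3\rfloor\}$ points from the first part of the larger dataset, using first members if it consists of pairs. Let $a_x$ be one plus the number of occurrences of $x$ among them, and let $\psi(x)=\sqrt{N/a_x}\,\mathbf e_x\in\mathbb R^k$. This rescaling is the flattening idea of Diakonikolas & Kane (2016). In both models, compute the vector $\widehat u=\widehat D(\psi)$ on the second part, and set
$$
g=\widehat u^\top\psi,\qquad \lambda=\frac{N}{m\sqrt{n_{\rm S}}}.
$$
This version runs in linear time and does not need to know $\rho$.

**Pairwise Witness:** In the finite model, let $\mathcal G$ contain all $\pm1$-valued functions. In the linear model, let it contain the maps $x\mapsto w^\top x$, for $w$ in a $1/2$-net of the unit sphere of size at most $5^k$. Divide the couples of the first part into $40k+1$ equal blocks. Choose $g\in\mathcal G$ to maximize the median of the blockwise values of $\widehat C(g)$, and set $\lambda=0$. This version is an exhaustive search.

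## 3 Estimation Error Bounds

We now state the upper and lower bounds. They involve a parametric term and a high-dimensional term:
$$
\epsilon_0=\frac1{\rho^2\sqrt{n_{\rm S}}}+\frac1{\rho\sqrt{n_{\rm U}}},\qquad\qquad
\epsilon_1=\frac{k}{\rho^2\,n_{\rm S}^{1/4}\sqrt{mN}} .
$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, on every instance of either model, each of the following holds with probability at least $3/4$.*

*(a) If $n_{\rm S}\le C_0k/\rho^4$, the marginal witness gives $|\widehat\pi-\pi_+|\lesssim\min\{1,\epsilon_0+\epsilon_1\}$.*

*(b) If $n_{\rm S}\ge C_0k/\rho^4$, the pairwise witness gives $|\widehat\pi-\pi_+|\lesssim\min\{1,\epsilon_0\}$.*

See Appendix B for the proof.

**Theorem 2.** *There are absolute constants $c_0,\rho_0>0$ such that the following hold in either model, for all $k\ge2$ and $\rho\le\rho_0$.*

*(a) If $n_{\rm S}\le c_0k/\rho^4$, then $\mathcal E\gtrsim\min\{1,\epsilon_0+\epsilon_1\}$.*

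*(b) For all sample sizes, $\mathcal E\gtrsim\min\{1,\epsilon_0\}$.*

See Appendix C for the proof. For $\rho\le\rho_0$ and every $n_{\rm U}$, the two theorems give
$$
\boxed{\ \mathcal E\asymp\begin{cases}\min\{1,\epsilon_0+\epsilon_1\},& n_{\rm S}\le c_0k/\rho^4,\\[2pt] \min\{1,\epsilon_0\},& n_{\rm S}\ge C_0k/\rho^4.\end{cases}\ } \tag{5}
$$

*Remark:* The exponent $4/5$ has an informal explanation. Let $n_{\rm S}=n_{\rm U}=n\ll k$. The leading information about the prior comes from pairs whose two members both occur again elsewhere in the data. Symbols of mass $1/k$ produce about $n^3/k^2$ such pairs. An adversary can add $n$ uninformative symbols of mass about $1/n$, which produce about $n$ such pairs and hence noise of order $\sqrt n$. The signal exceeds the noise when $n\gg k^{4/5}$.

The hard instances use two devices from distribution testing: paired random signs (Paninski, 2008) and masking by heavy symbols (Batu et al., 2013; Valiant, 2011; Diakonikolas & Kane, 2016). The new difficulty is that pairs link different symbols, so the likelihood does not factor over symbols. We condition on everything except how the points are matched and the signs the pairs carry. We then average a second moment over the random matching.

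## 4 Relation between Sample Sizes and Class-Prior Estimation

We read off Eq. (5) in three cases. Assume $\rho\le\rho_0$, and decrease $\rho_0$ if needed so that $\rho_0^4\le c_0$.

**(Case 1) The two sample sizes are equal:** Let $n^*(\epsilon)$ be the least $n=n_{\rm S}=n_{\rm U}$ with $\mathcal E\le\epsilon$.

**Corollary 1.** *For $\epsilon$ below an absolute constant, the finite model has*
$$
n^*(\epsilon)\asymp\frac1{\rho^4\epsilon^2}+\min\left\{\frac{k}{\rho^4},\ \Big(\frac{k}{\rho^2\epsilon}\Big)^{4/5}+\Big(\frac{k}{\rho^4\epsilon^2}\Big)^{2/3}\right\}.
$$
*The same formula without the term of exponent $4/5$ holds in the linear model.*

See Appendix D for the proof. Learning an accurate classifier on $k$ symbols takes $\Omega(k)$ examples even with full labels, because unseen symbols cannot be predicted. The prior is therefore estimable with far fewer SU samples than the classifier. Kong & Valiant (2018) found an analogous gap between estimating the attainable accuracy and learning in supervised problems.

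The lower bound also limits risk estimation, since the constant positive classifier has zero-one risk $1-\pi_+$. With a known prior, the estimator of Bao et al. (2018) evaluates a fixed classifier at a dimension-free rate. With an unknown prior, no estimator does.

**(Case 2) The two sample sizes differ:** Fix $\rho$ and consider the finite model with $n_{\rm S}\le k$. Then $mN=n_{\rm S}\min\{n_{\rm U},k\}$. Up to constants, a small constant error is attainable exactly when
$$
n_{\rm S}^3\,\min\{n_{\rm U},k\}^2\gtrsim k^4 .
$$
Even unlimited U data leave a requirement of order $k^{2/3}$ pairs. With $k$ pairs, order $\sqrt k$ unlabeled points are necessary. With $C_0k/\rho^4$ pairs, a number independent of $k$ suffices.

**(Case 3) The densities are smooth:** Fix $d\ge1$ and $s\in(0,1]$. Let $p_\pm$ be densities on $[0,1]^d$, bounded by $2$, with $|p_\pm(x)-p_\pm(y)|\le\|x-y\|_2^s$ and $\|p_+-p_-\|_1\ge\rho$.

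**Corollary 2.** *Eq. (5) holds for this model with $k=N=\rho^{-d/s}$, where all constants may depend on $d$ and $s$. For a fixed small $\epsilon$,*
$$
n^*(\epsilon)\asymp\rho^{-4}+\rho^{-(8+2d/s)/3}.
$$

See Appendix D for the proof. The dimension affects this exponent exactly when $d>2s$.

## 5 Conclusion

We determined the sample complexity of class-prior estimation from SU data. The prior is identified by the covariance within a similar pair together with the gap between the S and U marginals. A linear-time ratio estimator is minimax optimal below order $k/\rho^4$ pairs. Above that threshold, the minimax error no longer depends on $k$.

Our lower bound requires a small separation $\rho\le\rho_0$, so it does not cover models that promise disjoint classes. In its high-dimensional instances, $\pi_+-1/2$ has the same order as the error. Sharp rates at a fixed imbalance as the error tends to zero, and the exact location of the threshold, remain open.

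---

Throughout the appendices, $n=n_{\rm S}$.

## A Proofs of Lemmas 1 and 2

Let $\omega_\pm=\pi_\pm^2/\pi_{\rm S}$, so that $\omega_++\omega_-=1$. Then
$$
p_{\rm S}-q\otimes q=\omega_+\omega_-\,(p_+-p_-)\otimes(p_+-p_-),\qquad q-p=(\omega_+-\pi_+)(p_+-p_-).
$$
Since $\sqrt{\omega_+\omega_-}=\pi_+\pi_-/\pi_{\rm S}$ and $\omega_+-\pi_+=\Delta\pi_+\pi_-/\pi_{\rm S}$, Eq. (1) follows. Eq. (2) follows from $p_\pm-q=\pm\omega_\mp(p_+-p_-)$. ∎

For Lemma 2, note that $p-(\pi_{\rm S}/\pi_+)q=(\Delta\pi_-/\pi_+)\,p_-\ge0$. Hence
$$
\kappa^*\ge\pi_{\rm S}/\pi_+=2\pi_++1/\pi_+-2\ge2\sqrt2-2 .
$$
Finally, $(1+\sqrt{4\sqrt2-5})/2>0.905$. ∎

## B Proof of Theorem 1

The assumption $\pi_+\in[0.5,0.9]$ gives
$$
p_\pm\le82q,\qquad q/2\le p\le82q,\qquad 1/10\le\pi_+\pi_-/\pi_{\rm S}\le1/2. \tag{B.1}
$$
We may assume that $\epsilon_0+\epsilon_1$ in part (a), or $\epsilon_0$ in part (b), is below a small absolute constant, since otherwise the claim is trivial. In particular, both sample sizes are large, and rounding affects only constants.

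### B.1 The Ratio Step

**Lemma 3.** *Fix $g$, $\gamma>0$ and $\lambda\ge0$, and put $\alpha=v[g]$ and $V=q[g^2]$. Suppose that $\alpha^2+\lambda>0$, that*
$$
V\le C_1\big(\alpha^2/\gamma^2+\lambda\sqrt n\big),
$$
*and that $\gamma^2\sqrt n$ is large enough in terms of $C_1$. Let $\eta=\lambda/(\alpha^2+\lambda)$. With probability at least $0.95$ over the third part,*
$$
|\widehat\Delta-\Delta|\lesssim\frac1{\gamma\sqrt m}+\frac1{\gamma^2\sqrt n}+\frac{n^{1/4}\sqrt\eta}{\sqrt m}+\Delta\eta ,
$$
*with a constant depending only on $C_1$.*

*Proof.* By Eq. (1), $\mathbb E\widehat D=\Delta\alpha$ and $\mathbb E\widehat C=\alpha^2$. Given the hidden labels of the two pairs in a couple, the two differences in Eq. (4) are independent. By (B.1), each has conditional second moment $O(V)$. Thus (4) has variance $O(V^2)$. By Chebyshev's inequality, with probability at least $0.95$,
$$
|\widehat D-\Delta\alpha|\lesssim\sqrt{V/m},\qquad |\widehat C-\alpha^2|\lesssim \frac V{\sqrt n}\lesssim\frac{\alpha^2}{\gamma^2\sqrt n}+\lambda .
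$$
Put $\widehat a=\sqrt{\max\{\widehat C,\lambda\}}$. Since $\gamma^2\sqrt n$ is large, $\widehat a^2\ge\alpha^2/2-O(\lambda)$. Together with $\widehat a^2\ge\lambda$, this gives $\widehat a^2\gtrsim\alpha^2+\lambda$. Also $|\widehat a^2-\alpha^2|\le|\widehat C-\alpha^2|+\lambda$. Therefore
$$
\left|\frac{|\widehat D|}{\widehat a}-\Delta\right|
\le\frac{|\widehat D-\Delta\alpha|}{\widehat a}+\Delta\frac{|\widehat a^2-\alpha^2|}{\widehat a^2}
\lesssim\sqrt{\frac{V}{m(\alpha^2+\lambda)}}+\frac1{\gamma^2\sqrt n}+\Delta\eta .
$$
Substitute the bound on $V$. Truncation at one cannot increase the error. ∎

### B.2 The Marginal Witness

Let $u=v[\psi]$, $S=\|u\|_2^2$, $\Sigma=q[\psi\psi^\top]$ and $\gamma^2=\rho^2N/k$.

**Lemma 4.** *With probability at least $0.95$ over the first part,*
$$
S\gtrsim\gamma^2,\qquad u^\top\Sigma u\lesssim S,\qquad \operatorname{tr}\Sigma^2\lesssim N .
$$

*Proof.* In the linear model, $\Sigma\preceq I$ and $\|u\|_2\ge\rho/10$, which gives all three bounds.

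In the finite model,
$$
S=N\sum_x\frac{v_x^2}{a_x},\qquad u^\top\Sigma u=N^2\sum_x\frac{q_xv_x^2}{a_x^2},\qquad \operatorname{tr}\Sigma^2=N^2\sum_x\frac{q_x^2}{a_x^2}.
$$
Here $a_x-1$ is binomial, with $N'\asymp N$ trials and success probability $q'_x\in\{q_x,p_x\}$. By (B.1), $q'_x\asymp q_x$. Put $\bar a_x=1+Nq_x$, so that $\mathbb Ea_x\lesssim\bar a_x$. We also have $\mathbb Ea_x^{-2}\lesssim\bar a_x^{-2}$, because $a_x\ge1$ and
$$
\mathbb E\frac1{a_x^2}\le\mathbb E\frac2{a_x(a_x+1)}\le\frac{2}{(N'+1)(N'+2)\,q_x'^2}.
$$
Let $\bar S=N\sum_xv_x^2/\bar a_x$ and $S'=N\sum_xv_x^2a_x/\bar a_x^2$. The Cauchy–Schwarz inequality gives
$$
\bar S\ge\frac{N\|v\|_1^2}{k+N}\gtrsim\gamma^2,\qquad \bar S^2\le SS'.
$$
The moment bounds, together with $Nq_x\le\bar a_x$ and $\bar a_x\ge1$, give
$$
\mathbb ES'\lesssim\bar S,\qquad \mathbb E\,u^\top\Sigma u\lesssim\bar S,\qquad \mathbb E\operatorname{tr}\Sigma^2\lesssim\sum_xNq_x=N.
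$$
By Markov's inequality, all three hold without expectations with probability at least $0.95$. On that event $S\ge\bar S^2/S'\gtrsim\bar S$, and the lemma follows. ∎

*Proof of Theorem 1(a).* Condition on a first part for which Lemma 4 holds. By Eq. (1), $\widehat u=\Delta u+\zeta$ with $\mathbb E\zeta=0$. By (B.1), $\mathbb E\zeta\zeta^\top\preceq O(1/m)\,\Sigma$. Hence, with probability at least $0.95$,
$$
(u^\top\zeta)^2\lesssim S/m,\qquad \zeta^\top\Sigma\zeta\lesssim N/m .
$$
Since $\alpha=\Delta S+u^\top\zeta$ and $V=\widehat u^\top\Sigma\widehat u$, we obtain
$$
\Delta\lesssim\frac{|\alpha|}S+\frac1{\sqrt{Sm}},\qquad
V\lesssim\Delta^2S+\frac Nm\lesssim\frac{\alpha^2}{\gamma^2}+\lambda\sqrt n .
$$
The second bound is the hypothesis of Lemma 3. The first bound and $|\alpha|\eta\le\sqrt\lambda$ give
$$
\Delta\eta\lesssim\frac{\sqrt\lambda}{\gamma^2}+\frac1{\gamma\sqrt m}=\epsilon_1+\frac1{\gamma\sqrt m}.
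$$
It remains to bound the other terms of Lemma 3. Since $n\le C_0k/\rho^4$ and $N\le k$,
$$
\frac1{\gamma\sqrt m}=\frac{\rho n^{1/4}}{\sqrt k}\,\epsilon_1\lesssim\epsilon_1,\qquad
\frac{n^{1/4}}{\sqrt m}=\frac{\rho^2\sqrt{nN}}{k}\,\epsilon_1\lesssim\epsilon_1 .
$$
If $N=k$, then $1/(\gamma^2\sqrt n)\le\epsilon_0$. Otherwise $N=M\ge m$, and
$$
\frac1{\gamma^2\sqrt n}=n^{-1/4}\sqrt{m/N}\;\epsilon_1\le\epsilon_1.
$$
This also shows that $\gamma^2\sqrt n$ is large, so Lemma 3 applies. The total failure probability is at most $0.15$. ∎

### B.3 The Pairwise Witness

*Proof of Theorem 1(b).* Every $g\in\mathcal G$ has $q[g^2]\le1$. By (B.1), some $g\in\mathcal G$ has $v[g]\ge\rho/20$.

Fix $g\in\mathcal G$. As in Lemma 3, each blockwise value of $\widehat C(g)$ is within $O(\sqrt{k/n})$ of $v[g]^2$ with probability at least $3/4$. By Hoeffding's inequality, the median is this accurate except with probability $e^{-5k}$. Since $5^ke^{-5k}<0.05$, all the medians are accurate simultaneously with probability at least $0.95$.

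For large $C_0$, the selected $g$ then has $\alpha^2\ge\rho^2/800$, so $V\le800\alpha^2/\rho^2$. Lemma 3 with $\gamma=\rho$ and $\lambda=0$ bounds the error by a constant times $1/(\rho\sqrt m)+1/(\rho^2\sqrt n)\lesssim\epsilon_0$. ∎

## C Proof of Theorem 2

We use the following form of Le Cam's method.

**(T)** Consider two random instances, each in the model with probability at least $0.98$, whose class-priors are deterministic and differ by $\tau$. If the laws of their data are within $0.2$ in total variation, then $\mathcal E\ge\tau/2$.

Indeed, a smaller error would give a test whose two error probabilities sum to at most $2(0.25+0.02)<0.8$.

### C.1 A Family of Instances

We work on $[K]\times\{\pm1\}$, with $2K\le k$. Given a probability vector $w$ on $[K]$ and $h\in\{0,\pm1\}^K$, define distributions of points and of pairs by
$$
\mathsf Q_t(i,z)=\frac{w_i}2(1+tzh_i),\qquad
\mathsf R_r\big((i,z),(i',z')\big)=\frac{w_iw_{i'}}4(1+rzz'h_ih_{i'}).
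$$
For $0<a\le1/4$ and $0\le\beta\le a/2$, set
$$
v(i,z)=a\,w_izh_i/2,\qquad \Delta=\beta/a.
$$
We use two choices of $q$. By Eq. (1) and direct expansion, they give
$$
q=\mathsf Q_0,\qquad p=\mathsf Q_{-\beta},\qquad p_{\rm S}=\mathsf R_{a^2}, \tag{C.1}
$$
$$
q=\mathsf Q_\beta,\qquad p=\mathsf Q_0,\qquad p_{\rm S}=\tfrac12\,\mathsf Q_{2\beta}\otimes\mathsf Q_{2\beta}+\tfrac12\,\mathsf R_{2(a^2-\beta^2)}. \tag{C.2}
$$
In both cases $\pi_+\le3/4$, and Eq. (2) gives $p_\pm=\mathsf Q_{t_\pm}$ with $|t_\pm|\le4a\le1$ and $t_+-t_-\ge2a$. These are therefore valid SU instances, with
$$
\|p_+-p_-\|_1\ge2a\sum_{i:\,h_i\ne0}w_i. \tag{C.3}
$$
When $w$ is uniform and every $h_i$ is nonzero, embed $(i,z)$ as $\sqrt K z\,\mathbf e_i\in\mathbb R^k$. Both second-moment matrices are then at most $I$, and the class means are at distance $t_+-t_-\ge2a$. The instance thus lies in the linear model when $2a\ge\rho$.

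### C.2 Proof of Theorem 2(b)

Use (C.1) with $K=1$ and $h_1=1$. A pair is equivalent to a sign with mean $a^2$, and an unlabeled point is a sign with mean $-\beta$. Two signs with means $x,y\in[-1/2,1/2]$ have Kullback–Leibler divergence $O((x-y)^2)$. Let $c>0$ be a small constant.

First take $a=\rho$, and compare $\Delta=0$ with $\Delta=c\min\{1,1/(\rho\sqrt{n_{\rm U}})\}$. The pair laws agree, and the U data have divergence $O(c^2)$.

Next take $\beta=\rho/2$, and compare $a=\rho$ with $a=(1+\eta)\rho$, where $\eta=c\min\{1,1/(\rho^2\sqrt n)\}$. Both $p$ and $q$ agree, the pairs have divergence $O(n\rho^4\eta^2)=O(c^2)$, and the priors differ by $\Theta(\eta)$.

Pinsker's inequality and (T) apply to both comparisons, which gives $\mathcal E\gtrsim\min\{1,\epsilon_0\}$. ∎

### C.3 An Inequality for Random Matchings

The next lemma rests on a Maclaurin-type bound for elementary symmetric polynomials. Such bounds are due to Gopalan & Yehudayoff (2020) and Tao (2023), and Han & Niles-Weed (2024) use one to control permutation mixtures. We prove the version we need.

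**Lemma 5.** *Let $x,y\in[-1,1]^n$, $T_x=n^{-1/2}\sum_jx_j$ and $T_y=n^{-1/2}\sum_jy_j$. Let $\sigma$ be a uniform permutation of $[n]$. If $\theta=e^3r^2\le1/2$, then*
$$
\mathbb E_\sigma\prod_{j=1}^n(1+r^2x_jy_{\sigma(j)})\le2\theta+\tfrac12e^{\theta T_x^2}+\tfrac12e^{\theta T_y^2}.
$$

*Proof.* Let $e_l$ be the elementary symmetric polynomial of degree $l$. The left side equals
$$
1+\sum_{l=1}^n r^{2l}\,\frac{e_l(x)e_l(y)}{\binom nl}.
$$
For complex $\xi$ we have $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$. Hence, on the circle $|\zeta|=R$,
$$
\Big|\prod_j(1+\zeta x_j)\Big|\le\exp\big(R\sqrt n\,|T_x|+nR^2/2\big).
$$
Choose $R=\sqrt{l/n}\big/\max\{1,|T_x|/\sqrt l\}$. Cauchy's coefficient estimate gives $|e_l(x)|\le e^{3l/2}R^{-l}$. Since $\binom nl\ge(n/l)^l$ and $l^l\ge l!$,
$$
\frac{e_l(x)^2}{\binom nl}\le e^{3l}\max\{1,T_x^2/l\}^l\le e^{3l}\Big(1+\frac{T_x^{2l}}{l!}\Big).
$$
The same holds for $y$. Use $e_l(x)e_l(y)\le(e_l(x)^2+e_l(y)^2)/2$ and sum over $l\ge1$. ∎

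### C.4 Hiding the Dependence

Let $K=\lfloor k/2\rfloor$. We draw $(W_i,h_i)$ independently for $i\in[K]$, and set $w_i=W_i/\sum_jW_j$. A *light* index has $W_i=1/K$ and a uniform sign $h_i$. A *heavy* index has $W_i=1/M$ and $h_i=0$.

- **Masked case** (finite model with $M\le K/20$). Each index is heavy with probability $M/K$ and light otherwise. Here $N=M$.
- **Flat case** (all other situations). Every index is light. Here $N\asymp K\asymp k$.

In both cases,
$$
\sum_iW_i\ge1,\qquad \sum_i\mathbb EW_i\le2,\qquad \sum_i\mathbb EW_i^2\lesssim1/N. \tag{C.4}
$$
Fix $|t|\le1/2$. Let $\mathbb P_r$ be the law of the following data, averaged over $(W,h)$: $n$ pairs from $\mathsf R_r$, $2m$ points from $\mathsf Q_t$, and $M$ points from $\mathsf Q_0$, all conditionally independent.

**Lemma 6.** *There is an absolute constant $c_1>0$ such that $\mathrm{TV}(\mathbb P_r,\mathbb P_0)\le0.1$ whenever $r\ge0$,*
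$$
r^2\Big(1+\frac nN\Big)\le c_1\qquad\text{and}\qquad \frac{r\,t^2\sqrt n\,mN}{k^2}\le c_1 .
$$

*Proof.* **Step 1: An enlarged experiment.** Given $W$, draw independent counts
$$
A_i,A_i'\sim\mathrm{Poi}(16nW_i),\qquad B_i\sim\mathrm{Poi}(32mW_i),\qquad B_i'\sim\mathrm{Poi}(16MW_i).
$$
Turn each of the four count vectors into a uniformly ordered list of indices. Give each occurrence of $i$ in the $B$-list an independent sign with mean $th_i$. Let $\mathcal O$ consist of the four lists and these signs.

Given $W$, each list is an initial segment of an i.i.d. sequence from $w$, with an independent Poisson length. We have $\Pr(\mathrm{Poi}(\mu)<l)\le2^le^{-\mu/2}$. By (C.4), the four lengths are therefore at least $n,n,2m,M$ respectively, except with probability at most $0.003$. On the exceptional event, reveal only $\mathcal O$.

Otherwise, let $I_1,\dots,I_n$ and $I'_1,\dots,I'_n$ be the first entries of the $A$-list and the $A'$-list. Draw an independent uniform permutation $\sigma$ of $[n]$, and conditionally independent signs $Z_j$ with means $r\,h_{I_j}h_{I'_{\sigma(j)}}$. Reveal $(\mathcal O,\sigma,Z)$.

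The original data can be simulated from these without knowing $r$. Form the pairs $((I_j,z_j),(I'_{\sigma(j)},z_jZ_j))$ with fresh uniform signs $z_j$. Take the first $2m$ signed entries of the $B$-list. Attach uniform signs to the first $M$ entries of the $B'$-list. The resulting law is within $0.003$ of $\mathbb P_r$.

It thus suffices to show that the enlarged experiments for $r$ and for $0$ are within $0.07$. They differ only in the conditional law of $Z$.

**Step 2: A conditional second moment.** The types, counts and signs belonging to different indices are independent, and the orderings carry no further information. Hence the $h_i$ are independent given $\mathcal O$.

Let $\mu_i=\mathbb E[h_i\mid\mathcal O]$. Let $h,h'$ be independent draws from this posterior, and put $o_i=h_ih_i'$. The $o_i$ are independent, lie in $[-1,1]$, and have means $\mu_i^2$.

For $r=0$, the vector $Z$ is uniform. The $\chi^2$-divergence of its conditional law for general $r$ from the uniform law satisfies
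$$
1+\chi^2(\mathcal O,\sigma)=\mathbb E_{h,h'}\prod_{j=1}^n\big(1+r^2o_{I_j}o_{I'_{\sigma(j)}}\big).
$$
Define
$$
F=\frac1{\sqrt n}\sum_i(A_i+A_i')\mu_i^2,\qquad G=\frac1n\sum_i(A_i+A_i')^2 .
$$
Let $T=n^{-1/2}\sum_jo_{I_j}$. Given $\mathcal O$, its mean lies in $[0,F]$. By Hoeffding's lemma, $T-\mathbb ET$ is sub-Gaussian with variance proxy $G$. Thus, if $4\theta G<1$,
$$
\mathbb Ee^{\theta T^2}\le e^{2\theta F^2}\,\mathbb Ee^{2\theta(T-\mathbb ET)^2}\le e^{2\theta F^2}(1-4\theta G)^{-1/2}.
$$
The same bound holds for the primed list. The posterior does not depend on $\sigma$, so Lemma 5 with $\theta=e^3r^2$ yields
$$
\mathbb E_\sigma\,\chi^2(\mathcal O,\sigma)\le2\theta+e^{2\theta F^2}(1-4\theta G)^{-1/2}-1. \tag{C.5}
$$

**Step 3: The sizes of $F$ and $G$.** We claim that
$$
\mathbb EG\lesssim1+\frac nN,\qquad \mathbb EF\lesssim\frac{t^2\sqrt n\,mN}{k^2}. \tag{C.6}
$$
The first bound follows from the Poisson second moment and (C.4).

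For the second, condition on the counts and fix $i$. Let $\ell$ be the conditional probability that $i$ is light. Let $z_1,\dots,z_b$ be its $b=B_i$ signs, and put $L_\pm=\prod_j(1\pm tz_j)$. Relative to the uniform law, these signs have density
$$
f=1-\ell+\ell(L_++L_-)/2,
$$
and $\mu_i=\ell(L_+-L_-)/(2f)$. Therefore
$$
\mathbb E[\mu_i^2\mid\text{counts}]=\mathbb E_{\rm unif}\,\frac{\ell^2(L_+-L_-)^2}{4f}.
$$
Using $4f\ge\ell(\sqrt{L_+}+\sqrt{L_-})^2$, this is at most
$$
\ell\,\mathbb E_{\rm unif}\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=2\ell\big(1-(1-t^2)^{b/2}\big)\le2\ell t^2b. \tag{C.7}
$$
If $\ell\le1/2$, then $f\ge1/2$, and the same quantity is at most
$$
\ell^2\big((1+t^2)^b-(1-t^2)^b\big)\le\ell^2t^2b\,2^b.
$$
Using (C.7) for $\ell>1/2$, we conclude that for every $\ell$,
$$
\mathbb E[\mu_i^2\mid\text{counts}]\le4\ell^2t^2B_i2^{B_i}. \tag{C.8}
$$

In the flat case, (C.7) gives $\mathbb E[(A_i+A_i')\mu_i^2]\lesssim t^2nm/K^2$. Summing over $i$ proves (C.6), because $N\asymp K\asymp k$.

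In the masked case, let $\nu_i=A_i+A_i'+B_i+B_i'$. For a heavy index, the four Poisson means sum to at most $80$. Bounding $\ell$ by the posterior odds of light against heavy gives
$$
\ell\le\frac KM\Big(\frac MK\Big)^{\nu_i}e^{80}.
$$
An index contributes to $F$ only if $A_i+A_i'\ge1$ and $B_i\ge1$. In that case $\nu_i\ge2$, so $\ell\lesssim M/K$.

Given $W_i$, the count $B_i$ is Poisson with mean at most $32$, so $\mathbb E[B_i2^{B_i}\mid W_i]\lesssim mW_i$. Now (C.8) and the conditional independence of the counts give
$$
\mathbb E[(A_i+A_i')\mu_i^2]\lesssim\Big(\frac MK\Big)^2t^2\,nm\,\mathbb EW_i^2 .
$$
Summing over $i$, with (C.4) and $N=M$, proves (C.6).

**Step 4: Conclusion.** By Markov's inequality, $F\le100\,\mathbb EF$ and $G\le100\,\mathbb EG$ with probability at least $0.98$. On this event, (C.6) and the hypotheses give $\theta\lesssim c_1$, $\theta G\lesssim c_1$ and $\theta F^2\lesssim c_1^2$.

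For small $c_1$, the right side of (C.5) is then at most $0.01$. The conditional total variation distance, averaged over $\sigma$, is at most $\frac12\sqrt{0.01}=0.05$. The enlarged experiments are thus within $0.05+0.02=0.07$. ∎

### C.5 Proof of Theorem 2(a)

By part (b), it suffices to prove $\mathcal E\gtrsim\min\{1,\epsilon_1\}$. For a small constant $c\le1/2$, set
$$
\delta=c\min\{1,\epsilon_1\},\qquad \beta=11\rho\delta .
$$
Draw $(w,h)$ as in Section C.4, and compare the amplitudes $a=11\rho$ and $a=22\rho$. Use (C.1) if $n_{\rm U}\le n_{\rm S}$ and (C.2) otherwise. The two values of $\Delta$ are $\delta$ and $\delta/2$, so the priors differ by $\delta/4$.

*The instances lie in the model.* In the flat case, this was shown in Section C.1. In the masked case, Chebyshev's inequality shows that at most $10M\le K/2$ indices are heavy, except with probability $1/81$. The light indices then have total $W$-weight at least $1/2$, and the heavy ones at most $10$. Eq. (C.3) gives $\|p_+-p_-\|_1\ge22\rho/21\ge\rho$.

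*The data can be simulated from $\mathbb P_r$.* Under (C.1), take $t=-\beta$ and $r=a^2$. Since $m=n_{\rm U}$, the SU data are part of the data of $\mathbb P_r$.

Under (C.2), take $t=2\beta$ and $r=2(a^2-\beta^2)$. Here $m=n_{\rm S}$ and $M=n_{\rm U}$. Use the $M$ points from $\mathsf Q_0$ as U data. For each similar pair, toss a fair coin, and output either a fresh pair from $\mathsf R_r$ or two fresh points from $\mathsf Q_t$.

In each case, $t$ and the simulation rule are the same for both amplitudes. Only $r$ differs.

*Lemma 6 applies.* For both amplitudes, $0\le r\lesssim\rho^2$ and $t^2\lesssim\rho^2\delta^2$. We have $n\le N$ in the masked case and $N\asymp k$ in the flat case. Hence
$$
r^2\Big(1+\frac nN\Big)\lesssim\rho_0^4+c_0,\qquad
\frac{rt^2\sqrt n\,mN}{k^2}\lesssim\frac{\delta^2}{\epsilon_1^2}\le c^2 .
$$
For small enough $\rho_0$, $c_0$ and $c$, both laws $\mathbb P_r$ are within $0.1$ of the same $\mathbb P_0$. The two laws of the SU data are therefore within $0.2$, and (T) gives $\mathcal E\ge\delta/8$. ∎

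## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* With $n_{\rm S}=n_{\rm U}=n$, we have $\epsilon_0\asymp1/(\rho^2\sqrt n)$. In the finite model,
$$
\epsilon_1=\max\Big\{\frac{k}{\rho^2n^{5/4}},\ \frac{\sqrt k}{\rho^2n^{3/4}}\Big\},
$$
and in the linear model only the second term appears. By Theorems 1 and 2, error $\epsilon$ is attainable, up to constants, exactly when $\epsilon_0\lesssim\epsilon$ and at least one of $\epsilon_1\lesssim\epsilon$ and $n\gtrsim k/\rho^4$ holds. Solving for $n$ gives the formula. ∎

*Proof of Corollary 2.* Partition $[0,1]^d$ into $J^d$ equal cubes.

For the upper bound, take $J\asymp\rho^{-1/s}$ with $2(\sqrt d/J)^s\le\rho/2$. Averaging over cubes changes $p_+-p_-$ by at most $\rho/2$ in $L^1$. Map each point of cube $i$ to $\sqrt{J^d/2}\,\mathbf e_i$. The second-moment matrices are at most $I$ because $p_\pm\le2$. By the Cauchy–Schwarz inequality, the class means are at distance at least $\rho/(2\sqrt2)$. Theorem 1 for the linear model now applies.

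For the lower bound, fix a nonzero Lipschitz function $\varphi:[0,1]^d\to[-1,1]$ that has integral zero and vanishes on the boundary. Let $\varphi_i$ be its translated and dilated copy on cube $i$. Take the flat instances of Appendix C with $K=J^d$ and separation $\rho/\|\varphi\|_1$.

Replace each observed point $(i,z)$ independently by a draw from the density $K(1+z\varphi_i)$ on cube $i$. This cannot increase total variation distance. It produces SU data with the same prior and with class densities
$$
1+t_\pm\sum_ih_i\varphi_i,\qquad |t_\pm|\lesssim\rho .
$$
These densities are bounded by $2$, are at $L^1$ distance at least $\rho$, and have Hölder constant $O(\rho J^s)$. They belong to the model for $J=\lfloor c\rho^{-1/s}\rfloor$ with $c$ small. The instances of Section C.2 transfer in the same way with $J=1$.

This proves Eq. (5) with $k=N\asymp\rho^{-d/s}$. The expression for $n^*(\epsilon)$ follows as in Corollary 1. ∎
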